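# Collusive game solutions that lower every price

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the collusive game of Harrington, Hobbs, Pang, Liu and Roch, Cournot firms that meet in several markets bargain over the stationary outputs that trigger strategies can sustain. We ask whether their agreement must raise some price above its Nash level. Let $F$ firms with discount factor $\delta$ serve $N$ markets with separable affine demand, smooth separable convex costs, and plant capacities. We show that an agreement that is Pareto-efficient among the sustainable ones and benefits every firm raises some price, unless $(1-\delta)\min\{F-1,N\}>2$. The threshold is exact. For every $\delta\in(0,1)$ and every integer $n>2/(1-\delta)$, there is a game with linear costs, $n+1$ firms and $n$ markets in which, for suitable bargaining weights, every solution lowers all prices. With equal weights, the same occurs at every $\delta\in(0,1)$ in suitable larger games. Finally, with linear costs and no capacity limits, efficient collusion raises the output of a market by at most one fifth, and no smaller constant is valid for all $\delta$.

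*Mathematics Subject Classification:* 90C26, 90C46, 91A20, 91B54

## 1. Introduction

Models of tacit collusion are commonly used to estimate how far prices may rise above the single-period Nash equilibrium. The direction of the effect is seldom in doubt. Yet firms with different costs can also gain by moving output to cheaper producers, and a firm that withdraws from a market is tempted to return when the price there is high. A cartel that has to enforce its own agreement therefore has a reason to keep some prices down.

A natural setting for this issue is the model of Harrington, Hobbs, Pang, Liu and Roch [8], which builds on Harrington [7]. Let $\Omega_\delta$ be the set of stationary outputs sustained by the trigger strategies of Friedman [6] at discount factor $\delta$. The firms select an element of this set by solving

$$
\text{maximize }\ \prod_{f}\big(\pi_f(q)-\pi_f^{\mathrm N}\big)^{\tau_f}\quad\text{subject to } q\in\Omega_\delta, \tag{1}
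$$

where $\pi_f$ is firm $f$'s profit, $\pi_f^{\mathrm N}$ is its Nash profit, and $\tau_f>0$ is its bargaining weight. The problem in [8] has equal weights; for general weights, see Kalai [10]. With one market, the proof of [8, Proposition 4] shows that no element of $\Omega_\delta$ lowers the price. With several markets, the analysis in [8] concerns computation, and Liu and Hobbs [11] extend the model to transmission networks. Our question is whether a solution of (1) must raise the price in at least one market.

Several benefits of collusion are known. Bernheim and Whinston [2] show how multimarket contact lets firms pool their incentive constraints and form spheres of influence. Bond and Syropoulos [3] and Agnosteva, Syropoulos and Yotov [1] study the output and welfare effects of pooled constraints in Cournot markets with trade costs. In 't Veld and Tuinstra [9] show that an incomplete cartel can raise total welfare by shifting output to efficient outsiders. Consumers themselves can gain in the model of Fershtman and Pakes [5], through investment and entry. The closest result that we know is due to Deltas, Salvo and Vasconcelos [4]. In their differentiated duopoly, a cartel can increase aggregate consumer surplus by lowering the price of the home good while raising that of the imported good. We are not aware of an earlier result in which an optimal cartel lowers every price, with homogeneous goods and a fixed set of firms and costs.

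Our main contribution is to show that this can happen and to determine the smallest games in which it does. With separable affine demand, separable convex costs and plant capacities, an efficient agreement that benefits all firms and raises no price requires

$$
(1-\delta)\min\{F-1,N\}>2. \tag{2}
$$

Thus at least four firms and three markets are needed. For each $\delta\in(0,1)$, the smallest $F$ and $N$ allowed by (2) are attained together by solutions of (1) with suitable weights. For equal weights we construct larger games, again for each $\delta\in(0,1)$, whose unique global solution lowers every price. We also obtain a sharp bound on the expansion of a single market when costs are linear and capacity is unlimited.

The paper is organized as follows. Section 2 describes the game and its stationarity conditions. Section 3 derives (2), and Section 4 shows that the threshold is attained. Section 5 treats equal weights, and Section 6 bounds the output of a market. Section 7 gives a numerical example.

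## 2. The multimarket collusive game

Firms are indexed by $f$ and markets by $i$. Firm $f$ chooses $q_{fi}\ge0$ subject to $q_{fi}\le \mathrm{CAP}_{fi}$, where $\mathrm{CAP}_{fi}\in[0,\infty]$. As in [8], zero capacity means that the firm does not serve the market. Let $X$ be the set of feasible output vectors and $Q_i\equiv\sum_f q_{fi}$. After a scaling of each market, the price is $p_i=\alpha_i-Q_i$, and

$$
\pi_f(q)\equiv\sum_{i=1}^N\big[\,p_iq_{fi}-c_{fi}(q_{fi})\,\big],
$$

where each $c_{fi}$ is convex and continuously differentiable.

Let $r_{fi}(p)$ be the maximizer of $pr-r^2/2-c_{fi}(r)$ over the feasible outputs $r$ of plant $(f,i)$. This function is continuous and nondecreasing. The Nash conditions read $q_{fi}=r_{fi}(\alpha_i-Q_i)$, so there is a unique equilibrium $q^{\mathrm N}$.

Let $\pi_f^*(q)$ be firm $f$'s profit from a best response to its rivals' outputs. Define its *gain* $g_f\equiv\pi_f-\pi_f^{\mathrm N}$ and its *temptation* $t_f\equiv\pi_f^*-\pi_f\ge0$. For $\delta\in(0,1]$, the collusive set of [8] is

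$$
\Omega_\delta=\{\,q\in X:\ \delta\,g_f(q)\ge(1-\delta)\,t_f(q)\ \text{ for all } f\,\}.
$$

It is compact, because total profit tends to $-\infty$ as $\|q\|\to\infty$. A vector $q\in\Omega_\delta$ is a *Pareto improvement* if all gains are positive. It is *efficient* if no element of $\Omega_\delta$ gives every firm at least as much and some firm more. When a Pareto improvement exists, every solution of (1) is an efficient Pareto improvement. Throughout,

$$
\kappa\equiv\frac{1-\delta}{1+\delta},\qquad\text{so that}\qquad (1-\delta)(1+\kappa)=2\kappa .
$$

### 2.1. Stationarity

By Danskin's theorem, $\pi_f^*$ is continuously differentiable [8, Proposition 1]. Its derivative with respect to a rival's output in market $i$ is $-b_{fi}$, where $b_{fi}$ is firm $f$'s best response there.

We call $q\in\Omega_\delta$ *stationary* if there are multipliers $\mu_f,\lambda_f\ge0$, not all zero, such that the function

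$$
\sum_f\,(w_f\pi_f-\nu_f\pi_f^*),\qquad w_f\equiv\mu_f+\lambda_f,\quad \nu_f\equiv(1-\delta)\lambda_f,
$$

has a nonpositive directional derivative at $q$ toward every point of $X$. Note that $0\le\nu_f\le(1-\delta)w_f$.

Every efficient vector is stationary. Indeed, no feasible direction can have a positive derivative for all profits and all binding incentive constraints, and separation gives the multipliers. At a Pareto improvement that solves (1), the Fritz John conditions give multipliers of a more specific form: $\mu_f=\bar\mu\,\tau_f/g_f(q)$ for some $\bar\mu\ge0$, and $\lambda_f=0$ when firm $f$'s constraint is slack.

Fix a market and omit its index. Define

$$
m_f\equiv p-c_f'(q_f),\qquad u_f\equiv w_fq_f-\nu_fb_f,\qquad S\equiv\sum_f u_f .
$$

We call $m_f$ the *margin* of firm $f$. Differentiation with respect to $q_f$ turns stationarity into

$$
w_fm_f-\nu_fb_f\ \ge\ S\ \text{ if } q_f>0,\qquad\quad w_fm_f-\nu_fb_f\ \le\ S\ \text{ if } q_f<\mathrm{CAP}_f. \tag{3}
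$$

### 2.2. Linear games

A game is *linear* if its costs are linear and each capacity is $0$ or $\infty$. In a market of such a game, put $a_f\equiv\alpha-c_f'$. For a firm serving the market, $m_f=a_f-Q$ and $b_f=(m_f+q_f)_+/2$, and the best response earns $b_f^2$. The market contributes $\phi(m_f,q_f)$ to $\pi_f-(1-\delta)\pi_f^*$, where

$$
\phi(m,x)\equiv mx-\tfrac14(1-\delta)(m+x)_+^2 .
$$

We specify a market by prescribing positive Nash outputs for the firms that serve it and taking $a_f=q_f^{\mathrm N}+Q^{\mathrm N}$. If total output is $Q^{\mathrm N}+\Delta$, the margins are then $q_f^{\mathrm N}-\Delta$.

Costs can be made positive by taking $\alpha$ large. Infinite capacities can be replaced by large finite ones without changing $\Omega_\delta$. Our examples therefore belong to the model of [8].

## 3. A necessary condition for lower prices

In a given market, put $e_f\equiv q_f-r_f(p)$. We call firm $f$ an *expander* if $e_f>0$ and a *contractor* if $e_f<0$. The first result limits the number of expanders in a market whose price does not rise.

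**Proposition 1.** *Let $\delta\in(0,1]$ and let $q$ be stationary. Order the firms so that $w_f$ is nondecreasing. Consider a market in which $p\le p^{\mathrm N}$ and some expander has $w_f>0$. Let $E$ be the set of expanders, $\ell$ its first member, and $C^+$ the set of contractors that come after $\ell$. Then $w_f>0$ for all $f\in E$, and*

$$
|E|-1<\kappa\,|C^+| .
$$

*Proof.* Write $r_f$ for $r_f(p)$. We begin with three bounds on $u_f$.

If $f$ is an expander, then $r_f<\mathrm{CAP}_f$, so $m_f\le p-c_f'(r_f)\le r_f$. Since $q_f>0$, (3) gives

$$
u_f=w_f(q_f-m_f)+(w_fm_f-\nu_fb_f)\ \ge\ w_fe_f+S. \tag{4}
$$

For any firm, $b_f\le q_f$ implies $u_f\ge0$. Suppose instead that $b_f>q_f$. The optimality of $b_f$ gives

$$
p-b_f-c_f'(b_f)\ \ge\ b_f-q_f>0 .
$$

Hence $r_f\ge b_f$, so $f$ is a contractor. By convexity of the cost, also $2b_f\le m_f+q_f$. Since $q_f<\mathrm{CAP}_f$, (3) yields

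$$
u_f+\kappa S\ \ge\ \kappa w_f(q_f+m_f)-(1+\kappa)\nu_fb_f\ \ge\ \big[2\kappa-(1+\kappa)(1-\delta)\big]w_fb_f=0 .
$$

If $S$ were negative, all $u_f$ would thus be nonnegative, which is impossible. Therefore $S\ge0$, and

$$
u_f\ge-\kappa S\ \text{ for contractors},\qquad u_f\ge0\ \text{ for all other firms}. \tag{5}
$$

Finally, every contractor has $b_f\le r_f$ and $r_f>0$, so

$$
u_f\ \ge\ w_fq_f-\nu_fr_f\ \ge\ w_fe_f+\delta w_fr_f . \tag{6}
$$

If $S=0$, then (5) forces all $u_f$ to vanish, contradicting (4) for an expander with $w_f>0$. Thus $S>0$, and (3) shows that every expander has $w_f>0$.

Let $C^-$ be the set of contractors that come before $\ell$. We claim that

$$
D\equiv\sum_{f\in E}w_fe_f+\sum_{f\in C^-}u_f>0 .
$$

This is clear if $C^-$ is empty. Each $f\in C^-$ satisfies $u_f>w_\ell e_f$: use (6) if $w_f>0$, and $u_f=0$ otherwise. Hence, if $C^-$ is nonempty,

$$
D>w_\ell\sum_{f\in E\cup C^-}e_f\ \ge\ w_\ell\Big(Q-\sum_f r_f(p)\Big)\ \ge\ w_\ell\,(Q-Q^{\mathrm N})\ \ge0 .
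$$

Summing the $u_f$ and using (4) and (5), we obtain $S\ge|E|S+D-\kappa S|C^+|$. The result follows on dividing by $S$. □

If no price rises, a firm can gain only by being an expander somewhere. A count of the expanders now gives the threshold.

**Proposition 2.** *Let $\delta\in(0,1]$ and let $q\in\Omega_\delta$ be a stationary Pareto improvement, for instance an efficient one. If $p_i\le p_i^{\mathrm N}$ in every market, then $(1-\delta)\min\{F-1,N\}>2$.*

*Proof.* Suppose that $f$ is not an expander in some market. Then $q_f\le r_f(p)\le q_f^{\mathrm N}$ there. The function $x\mapsto p^{\mathrm N}x-c_f(x)$ is nondecreasing on $[0,q_f^{\mathrm N}]$, by concavity and the Nash conditions. So $f$ earns at most its Nash profit in that market. As all gains are positive, every firm is an expander somewhere.

Number the firms with $w_f>0$ as $1,\dots,F'$, in the order of Proposition 1. Here $1\le F'\le F$. Consider only the markets in which one of them is an expander. By Proposition 1, the expander sets $E_i$ of these markets have union $\{1,\dots,F'\}$. Put $\ell_i\equiv\min E_i$. Since $|C_i^+|\le F'-\ell_i-(|E_i|-1)$, the same proposition gives

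$$
2\,(|E_i|-1)<(1-\delta)(F'-\ell_i). \tag{7}
$$

Take a market with $F'\in E_i$. By (7), $\ell_i<F'$, so $|E_i|\ge2$. Then (7) gives $(1-\delta)(F-1)>2$.

Now suppose that $(1-\delta)N\le2$. Then (7) implies $N(|E_i|-1)<F'-\ell_i$, that is,

$$
|E_i|-1\le\big\lfloor (F'-1-\ell_i)/N\big\rfloor .
$$

Number the markets under consideration so that $\ell_1<\dots<\ell_J$ are all the distinct values of $\ell_i$. Put $B_i\equiv\lfloor(F'-1+N-i)/N\rfloor\ge0$ for $1\le i\le N$. For $i\le J$ we have $\ell_i\ge i$, and hence $|E_i|\le B_i$. For $i>J$ we have $|E_i|-1\le B_i$, and firm $\ell_i$ already belongs to one of $E_1,\dots,E_J$. Consequently,

$$
F'\ \le\ \sum_{i=1}^N B_i=\sum_{j=0}^{N-1}\Big\lfloor\frac{F'-1+j}{N}\Big\rfloor=F'-1,
$$

a contradiction. □

Proposition 2 applies to every KKT point of (1) with positive gains, whether or not it is globally optimal. Its proof does not use the constant terms of the incentive constraints. It therefore remains valid if Nash reversion is replaced by any other fixed punishment payoffs.

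## 4. Attaining the threshold

We first introduce a device that gives a firm a prescribed gain at negligible cost to the others. It reduces the construction to the study of a single market.

### 4.1. Side markets

Fix $\delta\in(0,1)$, a linear game called the *core*, and numbers $G_f\ge0$. For each firm $j$ with $G_j>0$, choose a *partner* $h\ne j$. Add a *side market* served only by $j$ and $h$, with Nash outputs $A\equiv G_j/\varepsilon$ and $\varepsilon$, respectively. In that market, $a_j=2A+\varepsilon$ and $a_h=A+2\varepsilon$. Let $\Omega_\delta^\varepsilon$ be the collusive set of the enlarged game.

For an output vector $z$ of the core, let $\hat g_f(z)$ be firm $f$'s gain in the core plus $G_f$, and let $\hat t_f(z)$ be its temptation in the core. Define

$$
\hat\Omega\equiv\{\,z:\ \delta\,\hat g_f(z)\ge(1-\delta)\,\hat t_f(z)\ \text{ for all } f\,\}.
$$

We call $z$ *strictly feasible* if all these inequalities are strict.

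**Proposition 3.** *The following statements hold as $\varepsilon\downarrow0$.*

(a) *Let $q^\varepsilon\in\Omega_\delta^\varepsilon$ have core part $z^\varepsilon$. Then $z^\varepsilon$ is bounded, its accumulation points lie in $\hat\Omega$, and $g_f(q^\varepsilon)\le\hat g_f(z^\varepsilon)+O(\varepsilon)$. In each side market, $q_h=O(\varepsilon)$ and $Q=A+O(1)$.*

(b) *If $z$ is strictly feasible, then for small $\varepsilon$ there are vectors in $\Omega_\delta^\varepsilon$ with core part $z$ whose gains converge to $\hat g_f(z)>0$.*

*Proof.* Total profit in a side market is $(a_j-Q)Q-(A-\varepsilon)q_h$. The total gain there is thus at most

$$
G_j-(Q-a_j/2)^2-(A-\varepsilon)\,q_h .
$$

The total gain in the core is bounded above and tends to $-\infty$ as $\|z\|\to\infty$. Since the sum of all gains is nonnegative, $z^\varepsilon$ is bounded, $Q=A+O(1)$, and $q_h=O(\varepsilon)$.

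The partner's margin in the side market is therefore bounded, and its profit there is $O(\varepsilon)$. Firm $j$ gains at most $a_j^2/4-A^2=G_j+\varepsilon^2/4$ there. This proves the bound on $g_f$. Since $t_f(q^\varepsilon)\ge\hat t_f(z^\varepsilon)$, accumulation points lie in $\hat\Omega$.

For (b), set $q_j=a_j/2$ and $q_h=0$ in each side market. This adds $G_f+O(\varepsilon^2)$ to firm $f$'s gain and $O(\varepsilon^2)$ to its temptation. □

### 4.2. The construction

The core will contain a large firm, a small firm, and $k$ followers that withdraw. Raising the price reduces the output needed to keep the small firm in the agreement, at a rate close to one. It increases the output needed to keep each follower, at the rate $\kappa$. When $k\kappa>1$, the large firm prefers the lower price.

**Proposition 4.** *Let $\delta\in(0,1)$ and let $n$ be an integer with $(1-\delta)n>2$. There are a linear game with $n+1$ firms and $n$ markets, and positive weights $\tau_f$, such that every solution of (1) is a Pareto improvement with $p_i<p_i^{\mathrm N}$ for all $i$.*

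*Proof.* Put $k\equiv n-1$. The hypothesis is equivalent to $k\kappa>1$.

*Step 1: the data.* At the point $(1,1+\zeta)$,

$$
\phi=\delta(1+\zeta)-\tfrac14(1-\delta)\zeta^2,\qquad \phi_m=\delta+\tfrac12(1+\delta)\zeta,\qquad \phi_x=\delta-\tfrac12(1-\delta)\zeta .
$$

Fix $\zeta\in(0,1)$ so small that $\phi>\delta$, $\phi_x>0$, and $s\equiv\phi_m/\phi_x<k\kappa$. The function

$$
\chi(y)\equiv\frac\kappa2\Big(1+y-\frac1{1+y}\Big),\qquad y\ge0,
$$

is increasing, with $\chi(0)=0$ and $\chi'(0)=\kappa$. Choose $s'\in(s,k\kappa)$ and $y_1>0$ such that $k\chi(y)\ge s'y$ on $[0,y_1]$. Next choose $\eta>0$ with $\eta<(1-\delta)/4$ and $2\eta\le sy_1$. Define $\Delta>0$ by

$$
\delta(\eta+\Delta)^2=\eta^2\,\phi(1,1+\zeta).
$$

The core is one market. Its Nash outputs are $L+\Delta$ for a large firm $0$, $\eta+\Delta$ for a small firm $h$, and $1+\Delta$ for each follower $j=1,\dots,k$. The number $L$ is chosen below. Each follower has a side market with partner $h$ and

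$$
G_j\equiv(1+\Delta)^2+\frac{1-\delta}{4\delta},
$$

while $G_0=G_h=0$. There are $n+1$ firms and $n$ markets.

Let $\bar z$ be the core vector in which the followers produce nothing, firm $h$ produces $\bar R\equiv(1+\zeta)\eta$, and firm $0$ produces $L+d$, where $d\equiv k+(k+3)\Delta-\zeta\eta$. Its total output exceeds the Nash output by $\Delta$.

*Step 2: for large $L$, $\bar z$ is the unique maximizer of $\pi_0$ on $\hat\Omega$.* For a core vector $z$, let $y$ be its price minus the price at $\bar z$, and let $R$ be the total output of firm $0$'s rivals. The constraints of $h$ and of the followers in $\hat\Omega$ are

$$
\phi(\eta+y,z_h)\ge\phi(\eta,\bar R)>0,\qquad\qquad \phi(1+y,z_j)\ge\phi(1,0). \tag{8}
$$

They bind at $\bar z$. Firm $0$ has gain $L(d-2\Delta)-\Delta^2$ and temptation $d^2/4$ at $\bar z$. Since $d>2\Delta$, its constraint is strict for large $L$.

Let $z\in\hat\Omega$. Firm $0$ earns at least its Nash profit, so $R$ is at most its Nash value. The first constraint in (8) implies $0<\eta+y<4z_h/(1-\delta)$. Hence $|y|\le Y$ for a constant $Y$ independent of $L$.

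For $c>0$, the set of pairs with $m+x\ge0$ and $\phi(m,x)\ge c$ is described by

$$
\sqrt\delta\,(m+x)\ge\sqrt{4c+(m-x)^2},
$$

and so is convex; compare [8, Proposition 4]. The supporting line at $(\eta,\bar R)$ gives $z_h\ge\bar R-sy$. For $y>0$, expanding the second constraint in (8) and discarding the term in $z_j^2$ gives $z_j\ge\chi(y)$. Therefore

$$
R-\bar R\ge s|y|\quad(y\le0),\qquad R-\bar R\ge k\chi(y)-\min\{sy,\bar R\}\ge(s'-s)\min\{y,y_1\}\quad(y>0).
$$

Thus $|y|\le C(R-\bar R)$ for a constant $C>0$ independent of $L$, and

$$
\pi_0(z)-\pi_0(\bar z)=y(d-y)-(L+y)(R-\bar R)\le(Cd+Y-L)(R-\bar R).
$$

Fix $L>Cd+Y$, large enough that firm $0$'s constraint is strict at $\bar z$. Then $\pi_0(z)\ge\pi_0(\bar z)$ forces $R=\bar R$ and $y=0$. It follows that $z_h\ge\bar R$, and so $z=\bar z$.

We also note that $\bar z$ is a limit of strictly feasible points. To see this, take $y<0$ near zero, $z_j=0$, and $z_h=\bar R+2s|y|$.

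*Step 3: the price in the core.* Take $\tau_0=1$ and $\tau_f=\sqrt\varepsilon$ for $f\ne0$. Let $q^\varepsilon$ be any solution of (1). By Proposition 3(b), it is a Pareto improvement for small $\varepsilon$. By Proposition 3(a), its gains are bounded above. Comparing the logarithm of the objective with its value at the vectors of Proposition 3(b), we obtain

$$
\liminf_{\varepsilon\downarrow0}\ g_0(q^\varepsilon)\ \ge\ \hat g_0(z)\qquad\text{for every strictly feasible } z .
$$

By Step 2, the core part of $q^\varepsilon$ converges to $\bar z$. The core price is therefore below its Nash level for small $\varepsilon$.

*Step 4: the multipliers.* Every firm has a positive temptation at $\bar z$. Hence the gains $g_f(q^\varepsilon)$ are also bounded away from zero. Take the Fritz John multipliers of Section 2.1. Firm $0$ serves only the core, so its constraint is slack and $\lambda_0=0$. Conditions (3) in the core give

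$$
S=w_0m_0,\qquad w_hm_h\ge S\ge w_h\big[m_h-(1-\delta)b_h\big],\qquad S\ge w_j\big[m_j-(1-\delta)b_j\big].
$$

The two brackets converge to $\eta\,\phi_x(1,1+\zeta)>0$ and $(1+\delta)/2$. So $S>0$, since otherwise all multipliers vanish. Normalize $S=1$. Then $w_h$ is bounded, $w_j\le2$, and $\mu_0=w_0\to1/L$.

Because $\mu_f=\bar\mu\,\tau_f/g_f$, each $\mu_f$ with $f\ne0$ lies between two positive constant multiples of $\sqrt\varepsilon$. In particular, for small $\varepsilon$,

$$
\nu_h=(1-\delta)(w_h-\mu_h)\ \ge\ \frac{1-\delta}{\eta}-o(1)\ >\ 4\ \ge\ 2w_j . \tag{9}
$$

*Step 5: the prices in the side markets.* All market quantities now refer to the side market of follower $j$. By Proposition 3(a), each of $q_j,m_j,b_j$ equals $A+O(1)$, and $m_h$ is bounded. Hence (3) gives

$$
S=w_jm_j-\nu_jb_j\ \ge\ \mu_j\,(\delta A-O(1))\to\infty .
$$

As $w_hm_h$ is bounded, (3) forces $q_h=0$. The condition for $j$ then reads $w_j(q_j-m_j)=\nu_hb_h$, that is,

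$$
w_j\,(3\varepsilon-2m_h)=\tfrac12\,\nu_h\,(m_h)_+ .
$$

By (9), this is impossible if $m_h\ge\varepsilon$. So $m_h$ is below its Nash value $\varepsilon$, and the price is below its Nash level. □

**Corollary 1.** *Let $\delta\in(0,1)$. Among games of Section 2 that have an efficient Pareto improvement lowering every price, the least number of markets is $\lfloor2/(1-\delta)\rfloor+1$ and the least number of firms is $\lfloor2/(1-\delta)\rfloor+2$. One linear game attains both minima.*

For $\delta<1/3$, these numbers are three and four.

## 5. Equal bargaining weights

Proposition 4 places almost all bargaining weight on one firm. We now treat the objective of [8], in which all weights are equal. In the spirit of Kalai's replication of bargainers [10], the construction uses many large firms, one for each market.

There are $n=k+1$ markets, $n$ *national* firms that serve all markets, and $n$ *local* firms that serve one market each. In market $i$, national firm $i$ is the *home* firm, and the other $k$ national firms are *visitors*. Given positive numbers $H,L,m,e,d,\Delta$, we define each market and a candidate solution $\bar q$ as follows.

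| | Nash output | Output at $\bar q$ |
|---|---|---|
| home firm | $H+\Delta$ | $H+e$ |
| each visitor | $m+\Delta$ | $0$ |
| local firm | $L+\Delta$ | $L+d$ |

We require

$$
e+d=km+(k+3)\Delta. \tag{10}
$$

Then $\bar q$ lowers every price by $\Delta$, and the three margins at $\bar q$ are $H$, $m$ and $L$. Define

$$
g\equiv H(e-2\Delta)-\Delta^2-k(m+\Delta)^2,\qquad t\equiv\tfrac14(e^2+km^2),\qquad g'\equiv L(d-2\Delta)-\Delta^2 .
$$

At $\bar q$, a national firm has gain $g$ and temptation $t$. A local firm has gain $g'$ and temptation $d^2/4$. Let $R\equiv H+\Delta+k(m+\Delta)$ be the Nash output of the national firms in one market.

### 5.1. A certificate of global optimality

Since (1) is not a convex program in general, stationarity does not suffice. The next result gives conditions under which a Lagrangian attains its global maximum at $\bar q$.

**Proposition 5.** *Let $\delta\in(0,1)$, $H\ge m$, $\rho>0$, $\omega\in(0,1]$ and $S\equiv\omega L$. In addition to (10), suppose that*

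$$
S=(1-\rho)H-\frac{\rho e}2,\qquad S+e+\omega d=\frac{k\rho m}2, \tag{11}
$$

$$
\delta g=(1-\delta)t,\qquad \Big(1-\frac{\rho}{1-\delta}\Big)g=\omega g', \tag{12}
$$

*and that the following inequalities hold:*

(a) $\delta g'\ge(1-\delta)d^2/4$;

(b) $k\rho^2>4$ *and* $(1-\omega-\rho/2)^2R<(k\rho-4/\rho)\,\big[S-(1-\rho/2)m\big]$;

(c) $(1-\rho)He-\rho t>S(H+e)+\omega(H+e+d)^2/4$.

*Then $\bar q$ is a Pareto improvement and is the unique solution of (1) with equal weights.*

*Proof.* By (12) and (a), $\bar q\in\Omega_\delta$ and $g,g'>0$. Put $\lambda\equiv\rho/(1-\delta)$ and $\mu\equiv1-\lambda$. Then $\mu g=\omega g'>0$, so $\mu>0$ and $\rho<1$.

For an output vector $z$ of one market, let $\Lambda(z)$ be $\omega$ times the local firm's profit, plus that market's contributions to $\pi_f-\rho\pi_f^*$ over all national firms $f$. Let $q\in\Omega_\delta$ be a Pareto improvement. We use $\log x\le x-1$ and add $\lambda$ times the slack in each national firm's incentive constraint. These constraints bind at $\bar q$, so

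$$
\omega g'\sum_f\log\frac{g_f(q)}{g_f(\bar q)}\ \le\ \sum_{i}\big[\Lambda(q_{\cdot i})-\Lambda(\bar q_{\cdot i})\big].
$$

Write $\bar z$ for the part of $\bar q$ in one market. It suffices to show that $\Lambda(z)<\Lambda(\bar z)$ whenever $z\ne\bar z$ and the local firm earns at least its Nash profit.

Let $y$ and $x$ be the changes in the price and in the home firm's output from $\bar z$ to $z$. Let $Z$ be the sum of the visitors' outputs $z_v$. The condition on the local firm implies that its margin is positive and that $Z\le R$.

*Case 1: $y\ge-m$.* All margins are nonnegative, so $\Lambda$ is given by a quadratic expression. By (11), its terms that are linear in $x$ and in $y$ vanish. With $\sigma\equiv S-(1-\rho/2)m$, we get

$$
\Lambda(z)-\Lambda(\bar z)=-\sigma Z-\omega y^2+(1-\omega)\,y\,(x+Z)-\frac\rho4\Big[(y+x)^2+\sum_v(y+z_v)^2\Big]. \tag{13}
$$

We have $\sum_v(y+z_v)^2\ge ky^2+2yZ$, and

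$$
-\omega y^2+(1-\omega)yx-\frac\rho4(y+x)^2=-y^2+(1-\omega)\,y\,(y+x)-\frac\rho4(y+x)^2\le\frac{y^2}\rho .
$$

Hence (13) is at most

$$
\big[(1-\omega-\rho/2)\,y-\sigma\big]Z-\tfrac14(k\rho-4/\rho)\,y^2 .
$$

This expression is affine in $Z$. At $Z=0$ it is negative unless $y=0$. At $Z=R$ it is negative for all $y$, because its discriminant is negative by (b). So (13) is negative unless $y=Z=0$. In that event it equals $-\rho x^2/4$, which is negative unless $z=\bar z$.

*Case 2: $y<-m$.* We modify $z$ in two stages, neither of which decreases $\Lambda$ or the local firm's profit.

First transfer the visitors' output to the local firm. The price and the home firm's terms do not change. The visitors have negative margins, so their terms were nonpositive and are now zero.

Next reduce the home firm's output, until either $y=-m$ or that output is at most the positive part of the home margin. During this reduction the home and local profits increase. The home firm's best response does not change, and the visitors' terms remain zero.

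If the process ends with $y=-m$, Case 1 gives the strict inequality. Otherwise the home firm's best response is at most $H$, so its term in $\Lambda$ is at most $(1-\rho)H^2$. The local firm earns at most its monopoly profit $(2L+H+e+d)^2/4$. Thus

$$
\Lambda(z)\le(1-\rho)H^2+\omega L(L+d)+S(H+e)+\tfrac14\omega(H+e+d)^2 .
$$

By (c), this is less than $\Lambda(\bar z)=(1-\rho)(H^2+He)-\rho t+\omega L(L+d)$. □

### 5.2. Existence for every discount factor

**Proposition 6.** *Let $\delta\in(0,1)$. For every sufficiently large $n$, there is a linear game with $2n$ firms and $n$ markets in which (1) with equal weights has a unique solution. This solution is a Pareto improvement and satisfies $p_i<p_i^{\mathrm N}$ for all $i$.*

*Proof.* Set $e=1$, $m=\hat m/k$, $\Delta=\hat\Delta/k$ and $L=S/\omega$. For fixed $d>1$ and $\omega>0$, equations (10)–(12) are polynomial in $(H,S,\rho,\hat m,\hat\Delta)$ and in the parameter $1/k$. At $1/k=0$ they become

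$$
\delta H=\frac{1-\delta}4,\qquad S=(1-\rho)H-\frac\rho2,\qquad \Big(1-\frac\rho{1-\delta}\Big)H=Sd,
$$

$$
\frac{\rho\hat m}2=S+1+\omega d,\qquad \hat m+\hat\Delta=1+d .
$$

The first three give

$$
H_0=\frac{1-\delta}{4\delta},\qquad S_0=\frac{1-\delta}{4[(1+\delta)d-1]},\qquad \rho_0=\frac{(1-\delta)(d-1)}{(1+\delta)d-1},
$$

and the last two then determine $\hat m_0>0$ and $\hat\Delta_0$. The Jacobian is block triangular, with blocks corresponding to $H$, $(S,\rho)$, $\hat m$ and $\hat\Delta$. It is nonsingular because $(1+\delta)d\ne1$ and $\rho_0>0$.

As $d\to\infty$, we have $S_0\to0$ and $\rho_0\to\kappa$. Fix $d$ so large that

$$
d>H_0+1,\qquad 1+d>2(S_0+2)/\rho_0 .
$$

Then fix $\omega\in(0,1/d)$ so small that

$$
\frac{\delta S_0d}{\omega}>\frac{(1-\delta)d^2}4,\qquad \frac{\omega\,(H_0+1+d)^2}4<S_0\,(d-H_0-1). \tag{14}
$$

These choices give $\hat\Delta_0>0$. By the implicit function theorem, (10)–(12) have a positive solution for all large $k$, and it converges to the solution above.

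It remains to check the inequalities of Proposition 5 for large $k$. Since $m\to0$, we have $H\ge m$. Condition (a) follows from the first inequality in (14). Condition (b) holds because $R$ is bounded, $\rho\to\rho_0>0$ and $S\to S_0>0$. The left side of (c) converges to

$$
(1-\rho_0)H_0-\frac{\rho_0}4=\Big(1-\frac{\rho_0}{1-\delta}\Big)H_0=S_0d,
$$

so (c) follows from the second inequality in (14). □

## 6. Bounding the output of a market

The price reductions constructed so far may be small. We next determine how large the expansion of one market can be, with no assumption on prices in the other markets.

**Proposition 7.** *The following statements hold for linear games.*

(a) *If $\delta\in(0,1]$ and $q\in\Omega_\delta$ is efficient, then in every market*

$$
Q_i-Q_i^{\mathrm N}\ \le\ Q_i\,\max_{j=1,2,\dots}\ \frac{j\kappa}{(j+2)(1+j\kappa)}\ \le\ \min\{\tfrac16,\kappa\}\,Q_i .
$$

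*In particular, $Q_i\le\frac65Q_i^{\mathrm N}$, and no price falls when $\delta=1$.*

(b) *No constant smaller than $6/5$ is valid for all $\delta$, even for solutions of (1) with equal weights that are Pareto improvements.*

*Proof.* (a) Fix a market. Among the firms that serve it, let

$$
D\equiv\{f: m_f\ge q_f\},\qquad E\equiv\{f:q_f>(m_f)_+\},\qquad j\equiv|D| .
$$

The remaining firms have zero output and a negative margin. We claim that

$$
q_\ell\le(1+j\kappa)\,m_\ell\qquad\text{for all }\ell\in E. \tag{15}
$$

Suppose that (15) fails for $\ell$. For small $y>0$, add $\kappa y$ to the output of each firm in $D$, and subtract $(1+j\kappa)y$ from $q_\ell$. The price rises by $y$. A firm in $D$ does not lose profit, and

$$
\phi(m_f+y,\,q_f+\kappa y)-\phi(m_f,q_f)=(1-\kappa)\,q_f\,y+\tfrac12\kappa(1-\kappa)\,y^2\ge0 .
$$

For a firm in $E\setminus\{\ell\}$, both the profit and $\phi$ increase, because $q_f>b_f$. Firm $\ell$'s profit increases, since (15) fails, and its deviation profit does not. The remaining firms are unaffected. The new vector thus lies in $\Omega_\delta$ and contradicts efficiency. This proves (15).

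Now suppose that $\Delta\equiv Q-Q^{\mathrm N}>0$. Then $E$ is nonempty, for otherwise $Q\le\sum_f(m_f)_+\le Q^{\mathrm N}$. By (15), every firm in $D\cup E$ has a nonnegative margin, so its Nash output is $m_f+\Delta$. Hence $Q-\Delta\ge\sum_{D\cup E}m_f+(j+1)\Delta$, and

$$
(j+2)\,\Delta\ \le\ \sum_{f\in E}(q_f-m_f)\ \le\ \frac{j\kappa}{1+j\kappa}\,Q .
$$

This is the first inequality. The second follows from $\kappa\le1$ and $j/[(j+1)(j+2)]\le1/6$ for integers $j\ge1$.

(b) Fix $\delta\in(0,1)$ and put $G\equiv3/\delta$. Choose $K$ so large that $(2+G)(1-10^{-1/K})\le\delta$. The core has $K$ markets. Market $i$ is served by a local firm $i$ with Nash output $4$ and a common firm $h$ with Nash output $1$. Thus $a_i=9$ and $a_h=6$. Add side markets with $G_i=G$ and partner $h$, and one with $G_h=2K$ and partner $1$.

Let $\bar z$ assign the outputs $(6,0)$ in every core market. Then $\hat g_i=2+G$, $\hat t_i=9/4$, $\hat g_h=K$ and $\hat t_h=0$. So $\bar z$ is strictly feasible, and the equal-weight solutions are Pareto improvements for small $\varepsilon$. Let $z$ be an accumulation point of their core parts as $\varepsilon\downarrow0$. Proposition 3 gives

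$$
z\in\hat\Omega,\qquad \hat g_h(z)\prod_i\hat g_i(z)\ \ge\ K(2+G)^K .
$$

Firm $h$ earns at most $9$ per core market, so $\hat g_h(z)\le10K$. By the arithmetic–geometric mean inequality, the local firms' core profits average at least $18-\delta$. By its incentive constraint, firm $h$'s temptations in the core markets average at most $10\delta/(1-\delta)$. Hence, in some core market, the local profit $\pi$ and firm $h$'s temptation $T$ satisfy

$$
\pi-\frac{T}{\sqrt\delta}\ \ge\ 18-\delta-\frac{10\sqrt\delta}{1-\delta}.
$$

Let $\delta\downarrow0$. Since $\pi\le81/4$, we obtain $T\to0$ and $\liminf\pi\ge18$. The outputs in the selected market are bounded, because $\pi>0$. At any accumulation point, firm $h$ plays its best response to the local output $x$, and

$$
x\,\big[9-x-(6-x)_+/2\big]\ge18 .
$$

The only solution is $x=6$, the Stackelberg leader's output, to which $h$ responds with $0$. Total output thus tends to $6$, while the Nash output is $5$. □

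Consumer surplus in a market is $Q_i^2/2$. In a linear game, efficient collusion can therefore raise it by at most 44 percent, and this figure cannot be reduced.

## 7. A numerical example

The certificate of Proposition 5 can be checked by hand. Take

$$
k=200,\qquad m=5,\qquad \Delta=1,\qquad e=280,\qquad d=923,\qquad \rho=0.6 .
$$

Then (10) holds and $t=20850$. Equations (11) and (12) reduce to

$$
S+923\,\omega=20,\qquad 643\,S-\omega=7961.6,\qquad H=2.5\,(S+84),\qquad \delta=t/(g+t).
$$

These define the data exactly. In decimals, $S=12.382$, $\omega=0.0082536$, $H=240.95$, $L=1500.20$ and $\delta=0.2586$.

Condition (a) is equivalent to $4g'/d^2\ge g/t$, which after rounding reads $6.49\ge2.87$. Condition (b) reads $72>4$ and $690<1007$. Condition (c) reads $14477>10753$. Table 1 therefore describes the unique global solution with equal weights. Output rises in all 201 markets, although only slightly, and every firm's profit rises by more than 60 percent.

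**Table 1.** A solution that lowers every price

| | Nash | Collusive |
|---|---|---|
| Output of the local firm | 1501.20 | 2423.20 |
| Output of the home firm | 241.95 | 520.95 |
| Output of each visitor | 6 | 0 |
| Total output per market | 2943.15 | 2944.15 |
| Profit of a national firm | 65,742 | 125,527 |
| Profit of a local firm | 2,253,600 | 3,635,282 |

## 8. Conclusion

We have shown that the solution of a collusive game can lower every price, and so benefit all firms and the consumers in all markets. With separable affine demand, separable convex costs and plant capacities, this requires $(1-\delta)\min\{F-1,N\}>2$. The least numbers of firms and markets allowed by this condition suffice when the bargaining weights are free. With equal weights, the phenomenon also occurs at every $\delta\in(0,1)$, but we have not determined the smallest games in that case. The necessary condition relies on separability, and we leave open the corresponding question for capacities shared across markets and for transmission networks.

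## References

1. Agnosteva, D., Syropoulos, C., Yotov, Y.V.: Multimarket linkages, cartel discipline and trade costs. CESifo Working Paper 6829 (2017)
2. Bernheim, B.D., Whinston, M.D.: Multimarket contact and collusive behavior. RAND J. Economics **21**, 1–26 (1990)
3. Bond, E.W., Syropoulos, C.: Trade costs and multimarket collusion. RAND J. Economics **39**, 1080–1104 (2008)
4. Deltas, G., Salvo, A., Vasconcelos, H.: Consumer-surplus-enhancing collusion and trade. RAND J. Economics **43**, 315–328 (2012)
5. Fershtman, C., Pakes, A.: A dynamic oligopoly with collusion and price wars. RAND J. Economics **31**, 207–236 (2000)
6. Friedman, J.W.: A non-cooperative equilibrium for supergames. Review of Economic Studies **38**, 1–12 (1971)
7. Harrington, J.E., Jr.: The determination of price and output quotas in a heterogeneous cartel. International Economic Review **32**, 767–792 (1991)
8. Harrington, J.E., Hobbs, B.F., Pang, J.S., Liu, A., Roch, G.: Collusive game solutions via optimization. Math. Program., Ser. B **104**, 407–435 (2005)
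9. in 't Veld, D., Tuinstra, J.: Market-induced rationalization and welfare-enhancing cartels. B.E. J. Economic Analysis & Policy **14**, 189–202 (2014)
10. Kalai, E.: Nonsymmetric Nash solutions and replications of 2-person bargaining. International J. Game Theory **6**, 129–133 (1977)
11. Liu, A.L., Hobbs, B.F.: Tacit collusion games in pool-based electricity markets under transmission constraints. Math. Program., Ser. B **140**, 351–379 (2013)
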